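\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[System identification from irregular sensors]{System Identification in Dynamical Sampling from Irregular Sensors in Finite Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{2020 Mathematics Subject Classification: 94A20, 42C15, 93B30.\\
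\indent Key words. Dynamical sampling, system identification, irregular sampling, quasicrystals.}

\begin{document}

\begin{abstract}
We study the recovery of an unknown filter $a\in\ell^1(\Z)$ and an unknown state $x\in\ell^2(\Z)$, with $\hat x\neq0$ almost everywhere, from the values of $x,a*x,\dots,a^{N-1}*x$ on an arbitrary set of sensors $\Omega$. The filter belongs to a class $\F_M$: its symbol has null level sets and pulls every open disc back to at most $M$ arcs. These classes contain the low pass filters treated by Tang on a lattice and, after normalization, all finitely supported filters with nonconstant symbol. We prove that $\Omega$ identifies every class $\F_M$ in finitely many steps if and only if it has bounded gaps in every residue class. The number of steps depends only on $\Omega$ and $M$. The recovery obeys a Lipschitz estimate, whose constant also depends on how flat the symbols are. For an explicit quasicrystal of density $1/m$, and for groups of $4M$ adjacent sensors placed arbitrarily with gaps at most $m$, we show that $O_M(m\log m)$ steps suffice, which is optimal up to the logarithm. Quasicrystals of arbitrarily small density also identify analogous classes on $\Z^d$ in finite time.
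\end{abstract}

\maketitle

\section{Introduction}

\subsection{The dynamical sampling problem}
A field that evolves by a physical law can be monitored with few sensors if each sensor is read many times. Dynamical sampling studies this exchange of space for time. When the law is unknown too, it has to be learned from the same readings. This is the system identification problem, which the survey \cite{ACKM} calls the least developed part of the subject.

For convolution dynamics on $\Z$ the basic result is due to Tang \cite{T15}. Suppose that $\hat a$ is real, even and strictly decreasing on $[0,\frac12]$, and that $\hat x\ne0$ almost everywhere. Then $2m$ snapshots on the lattice $m\Z$, $m$ odd, determine $a$ and $x$. Poisson summation splits the problem into finite systems, Prony's method solves them, and monotonicity puts the solutions in order.

The goal set in \cite{T15} is broader: to find all sampling sets from which a class of evolutions can be identified, one reason being that sensors cannot always be put where one wants them. Without periodicity there is no splitting into finite systems, and it is not clear that any fixed number of snapshots is enough for a whole class of filters.

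\subsection{Problem Statement}
Let $a\in\ell^1(\Z^d)$ and $x\in\ell^2(\Z^d)$ be unknown, and let $a^l$ denote the $l$-th convolution power. Sensors on $\Omega\subset\Z^d$ record
\[
y_l=(a^l*x)|_\Omega,\qquad l=0,\dots,N-1 .
\]
We ask the following question.
\vspace{2mm}

\textit{For which sets $\Omega$ do finitely many snapshots determine both $a$ and $x$, how many are needed, and is the recovery stable?}
\vspace{2mm}

We assume neither symmetry nor monotonicity, and $\hat a$ may be complex. We require only that $\hat a$ has null level sets and oscillates a bounded number $M$ of times; this defines the class $\F_M$ of Definition \ref{def:class}. Under Tang's hypothesis on $x$ we prove the following.
\begin{enumerate}
\item A set $\Omega\subset\Z$ identifies every class $\F_M$ in finitely many steps if and only if it has bounded gaps in every residue class. The recovery is then stable (Theorem \ref{thm:char}).
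\item For fixed $M$, $O(m\log m)$ steps suffice for arbitrarily placed groups of $4M$ adjacent sensors with gaps at most $m$, and for a quasicrystal of density $1/m$ that does not depend on $M$ (Theorems \ref{thm:groups} and \ref{thm:golden}). Every set of density $1/m$ needs more than $m/2$ steps, already for low pass filters.
\item On $\Z^d$, quasicrystals of arbitrarily small density stably identify the analogous classes in finitely many steps (Theorem \ref{thm:dim}).
\end{enumerate}
The recovery results come from one principle (Theorems \ref{thm:exact} and \ref{thm:stable}). If $\Omega$ stably samples \emph{static} signals on certain spectra of measure $\delta$, then it identifies the filter and the state in about $\delta^{-1}\log\delta^{-1}$ steps, however rough or flat the symbol is.

Earlier identification results for convolutions rest on Prony's method, either in finite dimensions \cite{AK,BH,CHWY} or on a lattice \cite{T15}. More is known when the filter is given. Lattices are unstable for symmetric kernels \cite{ADK,AGH}. Universal sensor sets on finite groups were studied in \cite{T17}. Periodic sets and necessary density conditions on $\Z$ are treated in \cite{HNTX}. The closest result to (1) is due to Ulanovskii and Zlotnikov \cite{UZ}. They characterize the irregular sets that stably sample bandlimited functions evolving under a known family of even kernels, observed over a continuum of times. Here the kernel is unknown, and one finite number of snapshots has to serve an infinite dimensional, noncompact class.

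For the static inequalities we use known methods: Beurling's weak limits (see \cite{OU,UZ}), Ingham's inequality \cite{I}, and the duality argument of Matei and Meyer \cite{MM}. The new step is the reduction to them.

\subsection{Notations}
We write $\T=\R/\Z$ and $\hat x(\xi)=\sum_n x(n)e^{-2\pi i n\cdot\xi}$. Lebesgue measure is $|\cdot|$. Unmarked norms are $\ell^2$ or $L^2$ norms, and a subscript restricts the norm to a set. The unit sequences are $e_n$, and $Su(n)=u(n+1)$ on $\Z$. Open and closed discs in $\C$ are $D(z,r)$ and $\bar D(z,r)$. The letter $C$ denotes absolute constants, which may change from line to line. As in \cite{T15},
\[
X=\{x\in\ell^2(\Z^d):\hat x\ne0\text{ almost everywhere}\}.
\]

\begin{definition}\label{def:class}
A filter $a\in\ell^1(\Z^d)$ is \emph{admissible} if $|\hat a|\le1$ and every level set of $\hat a$ has measure zero. The class $\F_M$ consists of the admissible filters on $\Z$ such that $\hat a^{-1}(D)$ has at most $M$ connected components for every open disc $D$.
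\end{definition}

The bound $|\hat a|\le1$ is a normalization, since two competing filters can be divided by a common constant.

\begin{example}\label{ex:class}
Let $|\hat a|\le1$. If $\hat a$ is real and consists of $M$ strictly monotone pieces, then $a\in\F_M$. Thus the low pass filters of \cite{T15} lie in $\F_2$. Next suppose that $\hat a$ is not constant and that $a$ is supported in $M+1$ consecutive integers including $0$. Then again $a\in\F_M$, because $|\hat a-c|^2$ is a trigonometric polynomial of degree at most $M$. This includes finite range diffusions with drift.
\end{example}

\begin{definition}
A set $\Omega$ \emph{identifies} a class $\F$ in $N$ steps if $(a,x)\mapsto(y_0,\dots,y_{N-1})$ is injective on $\F\times X$. It does so \emph{stably} if for all $a,b\in\F$ there is $\kappa<\infty$ such that
\begin{equation}\label{eq:stable}
\|x-x'\|+\|(a-b)*x\|\le\kappa\max_{0\le l<N}\|a^l*x-b^l*x'\|_\Omega
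\end{equation}
for all $x,x'\in\ell^2$.
\end{definition}

Stable identification implies identification, since $(a-b)*x=0$ forces $a=b$ when $x\in X$.

\begin{definition}\label{def:sampling}
For $c\in\C$ and $0<r\le R<\infty$, the \emph{annulus} $Z=Z(c,r,R)$ and its \emph{double} are
\[
Z=\{z:r\le|z-c|\le R\},\qquad Z^*=D(c,2R)\setminus D(c,r/2).
\]
Given filters $a$ and $b$, put $E(Z)=\hat a^{-1}(Z^*)\cup\hat b^{-1}(Z^*)$. Let $0<\delta\le1\le B$. We call $\Omega$ a \emph{$(\delta,B)$-sampling set for $(a,b)$} if
\begin{equation}\label{eq:static}
\|u\|\le B\|u\|_\Omega
\end{equation}
for every $u\in\ell^2$ whose Fourier transform vanishes outside some set $E(Z)$ with $|E(Z)|\le\delta$.
\end{definition}

If $a,b\in\F_M$, then $E(Z)$ is a union of at most $4M$ arcs.

In Section \ref{sec:exact} we reduce identification to static sampling, and in Section \ref{sec:pert} we show that the reduction is stable. Section \ref{sec:char} contains the characterization of the sensor sets. Section \ref{sec:schemes} gives explicit schemes and counts their snapshots.

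\section{Noise-free recovery}\label{sec:exact}

Suppose that $(a,x)$ and $(b,x')$ produce the same data. For a polynomial $p$ define $u_p\in\ell^2$ by
\[
\hat u_p=p(\hat a)\,\hat x-p(\hat b)\,\widehat{x'}.
\]
Then $u_p$ vanishes on $\Omega$ whenever $\deg p<N$. We look for a $p$ that concentrates $\hat u_p$ on a small set. Approximating a prescribed bump function would need a degree that depends on the filters and the states. We therefore let the states decide where the concentration occurs.

The first lemma lists the possible locations. Decompositions into annuli adapted to a measure are familiar from \cite{GNY}, where one seeks disjoint annuli of large mass. We need a cover by annuli of small mass.

\begin{lemma}\label{lem:cover}
Let $\nu$ be a measure of mass $2$ on $\bar D(0,1)$, and let $\delta,\rho\in(0,1]$ satisfy $\nu(D(z,\rho))\le\delta$ for all $z$. Then $\bar D(0,1)$ is covered by at most $C/\delta$ annuli $Z=Z(c,r,R)$ with
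\begin{equation}\label{eq:cover}
\nu(Z^*)\le\delta,\qquad |c|\le C,\qquad \rho/C\le r\le R\le C.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a finite set that detects mass.}
Choose closed discs $\Delta_j=\bar D(w_j,s_j)$ successively. The disc $\Delta_j$ has the least radius among those with $\nu(\Delta_j\setminus\bigcup_{i<j}\Delta_i)\ge\delta$; the minimum is attained by compactness. Stop when the uncovered mass is less than $\delta$. There are at most $2/\delta$ discs, and $s_j\le1$, $|w_j|\le2$. Every disc $D$ of radius $t$ satisfies
\begin{equation}\label{eq:greedy}
\nu\Big(D\setminus\bigcup_{s_j\le t}\Delta_j\Big)<\delta .
\end{equation}
This follows from the minimality of the first $\Delta_j$ with $s_j>t$, or from the stopping rule if there is none.

Let $T$ be the set of all points $w_j\pm s_j$. Then $1\le\#T\le4/\delta$ and $T\subset\bar D(0,3)$. We claim that
\begin{equation}\label{eq:free}
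T\cap\{z:r/4\le|z-c|\le6R\}=\emptyset\quad\Longrightarrow\quad\nu(Z(c,r,R)^*)\le\delta .
\end{equation}
Indeed, suppose that a disc $\Delta_j$ with $s_j\le2R$ meets $Z^*$. Then both points $w_j\pm s_j$ lie within $6R$ of $c$, and one of them is at distance at least $\max(|w_j-c|,s_j)\ge r/4$ from $c$. This is excluded, so \eqref{eq:greedy} with $D=D(c,2R)$ proves the claim.

\emph{Step 2: the cover.}
We use the farthest point ordering of $T$ \cite{G}. Take any $t_1$, let $t_i$ be a point of $T$ farthest from $\{t_1,\dots,t_{i-1}\}$, and call this distance $\lambda_i$, with $\lambda_1=\infty$. The $\lambda_i$ are nonincreasing. For each $\sigma>0$, every point of $T$ is at distance less than $\sigma$ from some $t_i$ with $\lambda_i\ge\sigma$.

A disc $\bar D(w,\sigma)$ lies in the annulus $Z(w+2\sigma,\sigma,3\sigma)$. The double of this annulus lies in $D(w,8\sigma)$, and the region in \eqref{eq:free} lies in $\bar D(w,20\sigma)$. We use this annulus whenever we cover by a disc. For $z\in\bar D(0,1)$ put $h=\dist(z,T)\le4$. There are three types of points $z$.

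(i) \emph{Points with $h\le\rho/8$.} They are covered by the discs $\bar D(t,\rho/8)$, $t\in T$. The corresponding doubles lie in $D(t,\rho)$ and have mass at most $\delta$.

(ii) \emph{Points with $h>\rho/8$ for which some $i$ satisfies $h/20\le\lambda_i\le21h$ and $|z-t_i|\le11h$.} For fixed $i$ these points lie in $\bar D(t_i,220\lambda_i)$, at distance at least $\lambda_i/21$ from $T$. They are covered by $C$ discs of radius $\lambda_i/500$ centered at such points, and \eqref{eq:free} applies to each.

(iii) \emph{The remaining points.} Put $G=T\cap\bar D(z,10h)$. Then $\diam G\le h/10$. Otherwise, taking $\sigma=h/20$, we would find $i<i'$ with $\lambda_{i'}\ge h/20$ and with $t_i,t_{i'}$ within $h/20$ of $G$. Then $\lambda_{i'}\le|t_i-t_{i'}|\le21h$ and $|z-t_{i'}|\le11h$, so $z$ would be of type (ii).

Hence all points of $G$ are at distance between $h$ and $1.1h$ from $z$, and $g:=\dist(G,T\setminus G)\ge8.9h$, with $g=\infty$ if $G=T$. For each such set $G$ fix $c_G\in G$. Then
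\[
z\in Z\big(c_G,\ \max(10\diam G,\rho/8),\ \min(g/8,5)\big).
\]
This annulus depends only on $G$, and \eqref{eq:free} applies to it.

To count these sets, note that each satisfies $\diam G<\dist(G,T\setminus G)$. Two of them, $G$ and $G'$, are nested or disjoint. For if $w\in G\cap G'$, $t\in G\setminus G'$ and $t'\in G'\setminus G$, then $|w-t|<|w-t'|<|w-t|$. So there are fewer than $2\#T$ of them.

We have used at most $C\,\#T$ annuli, and all of them satisfy \eqref{eq:cover}.
\end{proof}

The two terms of $\hat u_p$ may nearly cancel, so they cannot be estimated separately. The following inequalities of Tur\'an type are insensitive to this cancellation.

\begin{lemma}\label{lem:two}
Let $k\ge2$, $\J=\{-k,1-k,k-1,k\}$, $0<r\le R$ and $\tau(j)=\max(r^j,R^j)$. Let $w_j=\mu\zeta^j+\mu'\zeta'^j$, where $\mu,\mu'\in\C$ and $\zeta,\zeta'\in\C\setminus\{0\}$. Put
\[
W_0=\max_{|i|\le1}\frac{|w_i|}{\tau(i)},\qquad W=\max_{j\in\J}\frac{|w_j|}{\tau(j)}.
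\]
\begin{enumerate}
\item If neither $|\zeta|$ nor $|\zeta'|$ lies in $(r/2,2R)$, then $W_0\le10k2^{-k}W$.
\item If $r\le|\zeta|\le R$, $j\in\J$ and $|\mu\zeta^j|\ge|\mu'\zeta'^j|$, then $|w_j|/\tau(j)\le3kW_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both statements are invariant under
\[
(\zeta,\zeta',r,R,j)\mapsto(1/\zeta,1/\zeta',1/R,1/r,-j).
\]

(1) By symmetry there are two cases. Suppose first that $|\zeta|,|\zeta'|\le r/2$. The identity
\[
w_{n-k}=\zeta^nw_{-k}+(w_{1-k}-\zeta w_{-k})\sum_{l=0}^{n-1}\zeta^l\zeta'^{\,n-1-l}
\]
gives $|w_{n-k}|\le(1+3n)2^{-n}r^{n-k}W$. Taking $n=k-1,k,k+1$ proves the claim.

Suppose next that $|\zeta|\le r/2$ and $|\zeta'|\ge2R$. Put $U=|\mu\zeta^{-k}|r^k$ and $V=|\mu'\zeta'^k|R^{-k}$. The bounds on $w_{-k}$ and $w_k$ give $U\le W+4^{-k}V$ and $V\le W+4^{-k}U$. Hence $U,V\le2W$, and for $|i|\le1$,
\[
|w_i|\le2^{1-k}(r^iU+R^iV)\le8\cdot2^{-k}\tau(i)W.
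\]

(2) We may assume $j=-n$ with $1\le n\le k$. With $t=\zeta'/\zeta$ we have $\zeta^nw_{-n}=w_0+\mu'(t^{-n}-1)$. If $|t|\ge1$, then
\[
|\mu'(t^{-n}-1)|\le n|\mu'(t^{-1}-1)|=n|\zeta w_{-1}-w_0|.
\]
If $|t|<1$, the hypothesis $|\mu't^{-n}|\le|\mu|$ gives
\[
|\mu'(t^{-n}-1)|\le n|\mu(1-t)|=n|w_0-t\zeta w_{-1}|.
\]
In both cases $|\zeta^nw_{-n}|\le(n+1)|w_0|+n|\zeta w_{-1}|$. Since $|\zeta|\ge r$, we get $r^n|w_{-n}|\le(n+1)|w_0|+nr|w_{-1}|\le3kW_0$.
\end{proof}

Now let $a,b$ be admissible, and let the annuli $Z_q=Z(c_q,r_q,R_q)$, $q=1,\dots,K$, cover $\bar D(0,1)$. Fix $k\ge2$ and put $\tau_q(j)=\max(r_q^j,R_q^j)$. For $\mathbf j\in\{-k,\dots,k\}^K$ define
\begin{equation}\label{eq:poly}
p_{\mathbf j}(z)=\prod_{q=1}^K\frac{(z-c_q)^{k+j_q}}{\tau_q(j_q)},\qquad u_{\mathbf j}=u_{p_{\mathbf j}} .
\end{equation}
These polynomials have degree at most $2kK$. Let
\[
\Lambda=\max_{\mathbf j\in\J^K}\|u_{\mathbf j}\|.
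\]
The next proposition is the main step. We maximize over the extreme exponents, and then move one exponent to the middle.

\begin{proposition}\label{prop:loc}
There are $\mathbf j\in\{-k,\dots,k\}^K$ and an index $q$ such that
\[
\|u_{\mathbf j}\|\ge\frac{\Lambda}{6k\sqrt K}\qquad\text{and}\qquad\|\hat u_{\mathbf j}\|_{\T^d\setminus E(Z_q)}\le20k2^{-k}\Lambda .
\]
\end{proposition}

\begin{proof}
Discard the null set on which $\hat a$ or $\hat b$ equals some $c_q$. Let $\mathbf j^0\in\J^K$ attain $\Lambda$, and write $p=p_{\mathbf j^0}$. If $|p(\hat a)\hat x|\ge|p(\hat b)\widehat{x'}|$ at $\xi$, label $\xi$ by the first $q$ with $\hat a(\xi)\in Z_q$. Otherwise label it by the first $q$ with $\hat b(\xi)\in Z_q$. For some $q$, the set $H$ of points with label $q$ satisfies $\|\hat u_{\mathbf j^0}\|_H^2\ge\Lambda^2/K$.

Let $G_j=\hat u_{\mathbf j}$, where $\mathbf j$ is $\mathbf j^0$ with its $q$-th entry replaced by $j$. At each $\xi$,
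\[
\tau_q(j)G_j(\xi)=\mu\,(\hat a(\xi)-c_q)^j+\mu'\,(\hat b(\xi)-c_q)^j,
\]
with $\mu,\mu'$ independent of $j$. On $H$ we can apply Lemma \ref{lem:two}(2) with $j=j_q^0$, exchanging the two terms if necessary. This gives
\[
\Lambda^2/K\le9k^2\big(\|G_{-1}\|^2+\|G_0\|^2+\|G_1\|^2\big).
\]
So $\|G_i\|\ge\Lambda/(6k\sqrt K)$ for some $|i|\le1$. Outside $E(Z_q)$, Lemma \ref{lem:two}(1) applies. Since $\|G_j\|\le\Lambda$ for $j\in\J$,
\[
\|G_i\|_{\T^d\setminus E(Z_q)}^2\le(10k2^{-k})^2\sum_{j\in\J}\|G_j\|^2\le(20k2^{-k}\Lambda)^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:exact}
There is an absolute constant $C_0$ with the following property. Let $a,b$ be admissible filters on $\Z^d$, let $\Omega$ be a $(\delta,B)$-sampling set for $(a,b)$, and let
\begin{equation}\label{eq:N}
N\ge\frac{C_0}{\delta}\log\frac{2B}{\delta}.
\end{equation}
If $x,x'\in\ell^2(\Z^d)$ and $a^l*x=b^l*x'$ on $\Omega$ for $0\le l<N$, then $x=x'$ and $(a-b)*x=0$.
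\end{theorem}

\begin{proof}
The measure $\nu(U)=|\hat a^{-1}(U)|+|\hat b^{-1}(U)|$ has compact support and no atoms. Hence there is $\rho\in(0,1]$ such that
\begin{equation}\label{eq:rho}
|\hat a^{-1}(D(z,\rho))|+|\hat b^{-1}(D(z,\rho))|\le\delta\qquad\text{for all }z\in\C.
\end{equation}
Take the $K\le C/\delta$ annuli of Lemma \ref{lem:cover}. They satisfy $|E(Z_q)|\le\delta$. Let $k\ge2$ be the least integer with
\begin{equation}\label{eq:k}
120k^2\sqrt K\,2^{-k}\le\frac1{4B}.
\end{equation}
Then $k\le C\log(2B/\delta)$, so $2kK<N$ if $C_0$ is large enough. Note that $\rho$ plays no part in this bound.

Let $u=u_{\mathbf j}$ and $q$ be given by Proposition \ref{prop:loc}. Write $u=u'+u''$, where $\widehat{u'}$ is the restriction of $\hat u$ to $E(Z_q)$. By \eqref{eq:k}, $\|u''\|\le\|u\|/(4B)$. By \eqref{eq:static},
\[
\|u\|\le B\|u'\|_\Omega+\|u''\|\le B\|u\|_\Omega+(B+1)\|u''\|\le B\|u\|_\Omega+\tfrac12\|u\|.
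\]
Therefore, for arbitrary $x$ and $x'$,
\begin{equation}\label{eq:upper}
\Lambda\le12Bk\sqrt K\,\|u_{\mathbf j}\|_\Omega .
\end{equation}

Put $\Pi=\prod_qr_q^k$. The indices $(-k,\dots,-k)$ and $(1-k,-k,\dots,-k)$ belong to $\J^K$, and give the polynomials $\Pi$ and $\Pi(z-c_1)/r_1$. Hence
\begin{equation}\label{eq:lower}
\|x-x'\|+\|a*x-b*x'\|\le C\Lambda/\Pi .
\end{equation}
If the data agree, then $u_{\mathbf j}$ vanishes on $\Omega$. So $\Lambda=0$, and \eqref{eq:lower} finishes the proof.
\end{proof}

\section{Perturbation Analysis}\label{sec:pert}

The perturbation estimates in \cite{T15} are of first order, and they blow up at the frequencies where two aliased values of $\hat a$ meet. The estimate below holds for perturbations of any size and has no exceptional frequencies.

\begin{theorem}\label{thm:stable}
Let $a,b,\Omega$ and $N$ be as in Theorem \ref{thm:exact}, and let $\rho\in(0,1]$ satisfy \eqref{eq:rho}. Then \eqref{eq:stable} holds for all $x,x'\in\ell^2(\Z^d)$ with $\kappa=(C/\rho)^N$.
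\end{theorem}

\begin{proof}
Keep the notation of the previous proof, and let $\eta$ be the maximum in \eqref{eq:stable}. By \eqref{eq:cover}, $1/\tau_q(j)\le(C/\rho)^k$ for $|j|\le k$. So the moduli of the coefficients of $p_{\mathbf j}$ add up to at most $(C/\rho)^{kK}$, and $\|u_{\mathbf j}\|_\Omega\le(C/\rho)^{kK}\eta$. Also $1/\Pi\le(C/\rho)^{kK}$, and $12Bk\sqrt K\le2^k$ by \eqref{eq:k}. Now \eqref{eq:upper} and \eqref{eq:lower} give
\[
\|x-x'\|+\|a*x-b*x'\|\le(C/\rho)^{2kK}\eta .
\]
It remains to use $(a-b)*x=(a*x-b*x')-b*(x-x')$ and $|\hat b|\le1$.
\end{proof}

\begin{remark}
Flatness of the symbols, measured by $\rho$, affects the constant $\kappa$ but not the number of snapshots. If $|\hat x|\ge c>0$, the theorem gives $\|a-b\|\le\kappa\eta/c$. With $b=a$ it gives stable recovery of every $x\in\ell^2$ under a known filter.
\end{remark}

\section{Universal sensor sets}\label{sec:char}

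In this section $d=1$. A \emph{weak limit} of $\Omega$ is a set whose indicator function is a pointwise limit of indicator functions of translates of $\Omega$. Let $\mathcal Q_s$ be the set of monic polynomials of degree $s$ with all roots on the unit circle.

\begin{definition}
The set $\Omega$ is \emph{$s$-resolving} if no nonzero sequence $u$ on $\Z$ satisfying $Q(S)u=0$ for some $Q\in\mathcal Q_s$ vanishes on a weak limit of $\Omega$.
\end{definition}

For a single class $\F_M$, this notion decides stable identification up to a factor of $4$ in $M$.

\begin{proposition}\label{prop:res}
\mbox{}
\begin{enumerate}
\item If $\Omega$ is $4M$-resolving, then it stably identifies $\F_M$ in finitely many steps.
\item If $\Omega$ stably identifies $\F_M$ in finitely many steps, then it is $M$-resolving.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Put $s=4M$. We claim that there is $L$ such that, for all $Q\in\mathcal Q_s$, all $n\in\Z$ and all sequences $u$,
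\begin{equation}\label{eq:local}
\sum_{i=0}^{s-1}|u(n+i)|^2\le L\sum_{|j-n|\le L}\Big(\mathbf 1_\Omega(j)|u(j)|^2+|Q(S)u(j)|^2\Big).
\end{equation}
If not, choose a counterexample $(Q_L,n_L,u_L)$ for each $L$, with left side equal to $1$. Along a subsequence, $Q_L\to Q\in\mathcal Q_s$, the sets $\Omega-n_L$ tend to a weak limit $\Omega'$, and $u_L(n_L+i)$ converges for $0\le i<s$. The first and last coefficients of $Q_L$ have modulus $1$, and $Q_L(S)u_L(n_L+j)\to0$ for each $j$. By induction in both directions, $u_L(n_L+\cdot)$ converges pointwise. The limit $u$ is nonzero, satisfies $Q(S)u=0$ and vanishes on $\Omega'$. This contradiction proves the claim.

Summing \eqref{eq:local} over $n$ gives
\[
\|u\|^2\le3L^2\big(\|u\|_\Omega^2+\|Q(S)u\|^2\big).
\]
Suppose that $\hat u$ vanishes outside $s$ arcs of length at most $\delta$. Choose a point $\xi_i$ in each arc, and let $Q$ have the roots $e^{2\pi i\xi_i}$. Then $\|Q(S)u\|\le2^s\pi\delta\|u\|$. For $\delta=(3\cdot2^s\pi L)^{-1}$ we obtain $\|u\|\le3L\|u\|_\Omega$. So $\Omega$ is a $(\delta,3L)$-sampling set for every pair in $\F_M$, and Theorem \ref{thm:stable} applies.

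(2) Suppose that $u\ne0$ vanishes on a weak limit of $\Omega$ and that $Q(S)u=0$ with $Q\in\mathcal Q_M$. Define $a$ by $a*v=2^{-M}Q(S)v$. By Example \ref{ex:class}, $a\in\F_M$. For large $L$ let $x_L$ be the truncation of $u$ to $[-L,L]$. Some translate of $x_L$ vanishes on $\Omega$. Since $a*u=0$, only the $M$ outermost entries at each end contribute to $a*x_L$, and so
\[
\|a^l*x_L\|\le\|a*x_L\|\le\|x_L-x_{L-M}\|\qquad(l\ge1).
\]
As $u$ grows at most polynomially, $\liminf_L\|x_L-x_{L-M}\|/\|x_L\|=0$. Thus \eqref{eq:stable} fails with $b=a$ and $x'=0$, for every $N$ and $\kappa$.
\end{proof}

When all classes are considered together, the condition becomes exact and purely arithmetic.

\begin{theorem}\label{thm:char}
For $\Omega\subset\Z$ the following are equivalent.
\begin{enumerate}[\rm(a)]
\item For every $M$ there is $N$ such that $\Omega$ identifies $\F_M$ in $N$ steps.
\item For every $M$ there is $N$ such that $\Omega$ stably identifies $\F_M$ in $N$ steps.
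\item For every $q\ge1$ there is $L$ such that every interval of $L$ consecutive integers contains points of $\Omega$ from all residue classes modulo $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
We already know that (b) implies (a).

Suppose that (c) fails for some $q$. Then for every $N$ there is $n$ such that $n+qj\notin\Omega$ for all $|j|<N$. The filter $a=\frac14e_{-q}+\frac12e_0+\frac14e_q$ belongs to $\F_{2q}$. Under this filter the states $e_n$ and $2e_n$, which lie in $X$, both give $y_0=\dots=y_{N-1}=0$. So (a) fails.

Finally assume (c). By Proposition \ref{prop:res} it suffices to show that $\Omega$ is $s$-resolving for every $s$. Let $Q(S)u=0$ with $Q\in\mathcal Q_s$, and let $u$ vanish on a weak limit $\Omega'$. The Skolem--Mahler--Lech theorem \cite{L} states that the positive zeros of a complex linear recurrence sequence form, up to a finite set, a union of residue classes modulo some $q$. Condition (c) passes to $\Omega'$, so $\Omega'$ contains infinitely many positive integers from every class modulo $q$. Hence $u(n)=0$ for all large $n$. Running the recurrence backwards gives $u=0$.
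\end{proof}

No periodic set other than $\Z$ satisfies (c). Almost surely, neither does a set obtained by keeping each site independently with a fixed probability less than $1$. On the other hand, Theorem \ref{thm:golden} provides such sets of arbitrarily small density.

\section{Explicit sampling schemes}\label{sec:schemes}

We now count snapshots. Throughout, $m\ge2$ is an integer.

There is a simple lower bound. If $\Omega\subset\Z$ has density at most $1/m$, some site $n$ is at distance at least $\lfloor m/2\rfloor$ from $\Omega$. Under the low pass filter $(\frac14,\frac12,\frac14)$, the first $\lfloor m/2\rfloor$ snapshots of $e_n$ vanish on $\Omega$. So identification of low pass filters and their states requires $N>m/2$.

\subsection{Arbitrarily placed groups of sensors}

\begin{theorem}\label{thm:groups}
Suppose that every interval of $m$ consecutive integers contains a point $n$ with $n,n+1,\dots,n+4M-1\in\Omega$. Then $\Omega$ stably identifies $\F_M$ in at most $C_M\,m\log m$ steps, where $C_M$ depends only on $M$.
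\end{theorem}

\begin{proof}
Put $s=4M$, $H=64s$ and $\delta=(12\pi m(H+1)^s)^{-1}$. Choose one such point $n$ in each interval $[2jm,(2j+1)m)$. The chosen points form a set $\Gamma$ with gaps between $m$ and $3m$.

We first note that if $|z|=1$ and $\|(S-z)v\|\le\|v\|/(6m)$, then
\begin{equation}\label{eq:onearc}
\tfrac14\|v\|\le\sqrt m\,\|v\|_\Gamma\le2\|v\|.
\end{equation}
Indeed, let $V(j)=|v(n)|$, where $n$ is the last point of $\Gamma$ with $n\le j$. The increments of $|v|$ are bounded by $|(S-z)v|$. So the Cauchy--Schwarz inequality on each gap gives $\|V-|v|\|\le3m\|(S-z)v\|\le\frac12\|v\|$. Since $\sqrt m\|v\|_\Gamma\le\|V\|\le\sqrt{3m}\|v\|_\Gamma$, \eqref{eq:onearc} follows.

Identify $\T$ with the unit circle by $\xi\mapsto e^{2\pi i\xi}$. Let $\hat u$ vanish outside $s$ arcs of length at most $\delta$. Cover these arcs by $s$ closed discs of radius $w=2\pi\delta$ centered on the circle. Whenever two centers are closer than $Hw$, delete one of them and replace the common radius $w$ by $(H+1)w$. We end with a cover by at most $s$ discs $\bar D(z_i,w)$, where $\delta\le w\le1/(6m)$ and $|z_i-z_j|\ge Hw$ for $i\ne j$. Split $u=\sum u_i$ accordingly on the Fourier side.

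Put $Q_i(z)=\prod_{l\ne i}(z-z_l)$ and $\pi_i=|Q_i(z_i)|\ge\delta^s$. Choose $j$ maximizing $\pi_j\|u_j\|$. On $\bar D(z_j,w)$ we have $|Q_j|\ge(1-1/H)^s\pi_j\ge\pi_j/2$. On $\bar D(z_i,w)$ with $i\ne j$,
\[
|Q_j|\le(1+1/H)^s\frac{w\,\pi_i}{|z_i-z_j|}\le\frac{2\pi_i}{H}.
\]
Applying \eqref{eq:onearc} to each $Q_j(S)u_i$, we get
\[
\sqrt m\,\|Q_j(S)u\|_\Gamma\ge\Big(\frac18-\frac{4s}{H}\Big)\pi_j\|u_j\|=\frac{\pi_j\|u_j\|}{16}\ge\frac{\delta^s}{16s}\|u\|.
\]
Since $\deg Q_j<s$, we also have $\|Q_j(S)u\|_\Gamma\le2^s\|u\|_\Omega$. So \eqref{eq:static} holds with $B=16s\sqrt m\,(2/\delta)^s$, and Theorem \ref{thm:stable} gives the result.
\end{proof}

For the low pass filters of \cite{T15}, groups of eight sensors are enough.

\subsection{Quasicrystals}
For $\gamma\in\R^d$ and a closed arc $I\subset\T$ let
\[
\Omega(\gamma,I)=\{n\in\Z^d:n\cdot\gamma\bmod1\in I\}.
\]
If $1,\gamma_1,\dots,\gamma_d$ are rationally independent, this set has density $|I|$. We need a quantitative form of the argument of Matei and Meyer \cite{MM}.

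\begin{lemma}\label{lem:dual}
Let $s,L$ be positive integers with $7s/L\le|I|$, and let $E\subset\T^d$ be measurable. Suppose that for every $\xi$ we have $\xi+j\gamma\in E$ for at most $s$ indices $0\le j<L$. If $\hat u$ vanishes outside $E$, then $\|u\|\le(CL)^{s+1}\|u\|_{\Omega(\gamma,I)}$.
\end{lemma}

\begin{proof}
Let $\Gamma\subset\Z$ be a finite set with at most $s$ points among any $L$ consecutive integers. We first show that, with $B=(CL)^{s+1}$,
\begin{equation}\label{eq:riesz}
\sum_{j\in\Gamma}|v_j|^2\le B^2\int_I\Big|\sum_{j\in\Gamma}v_je^{2\pi ijt}\Big|^2dt .
\end{equation}
We may assume that $I$ is centered at $0$. Taking every $s$-th point, split $\Gamma$ into $L$-separated sets $\Gamma_1,\dots,\Gamma_s$.

Ingham's inequality \cite{I} states that, for $L/2$-separated real frequencies $\omega$,
\[
\sum_\omega|c_\omega|^2\le CL\int_{-2/L}^{2/L}\Big|\sum_\omega c_\omega e^{2\pi i\omega t}\Big|^2dt .
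\]
Fix $j\in\Gamma$. By duality, for each $l\le s$ there is a function $g_l$ on $\R$, with spectrum in $[-2/L,2/L]$ and $|g_l|\le C$, such that $g_l(j)=1$ and $g_l(j')=0$ for all $j'\in\Gamma_l$ with $|j'-j|\ge L/2$. At most one point $j'\in\Gamma_l$ satisfies $0<|j'-j|<L/2$. If there is one, multiply $g_l(y)$ by
\[
\frac{\sin(\pi(y-j')/L)}{\sin(\pi(j-j')/L)},
\]
which is bounded by $L/2$.

Put $\phi(y)=\big(\sin(\pi y/L)/(\pi y/L)\big)^2$ and $f_j(y)=\phi(y-j)\prod_lg_l(y)$. Then $f_j(j)=1$, and $f_j$ vanishes on the rest of $\Gamma$. Its spectrum lies in $[-\frac{7s}{2L},\frac{7s}{2L}]\subset I$, and $|f_j(y)|\le(CL)^s\phi(y-j)$. Since $\int\phi=\sum_{j\in\Z}\phi(y-j)=L$, the function $f=\sum\bar v_jf_j$ satisfies $\|f\|\le B\|v\|$. Write $f(y)=\int_I\psi(t)e^{2\pi iyt}dt$, where $\|\psi\|=\|f\|$. Then
\[
\|v\|^2=\sum_jv_jf(j)=\int_I\psi(t)\sum_jv_je^{2\pi ijt}\,dt,
\]
and the Cauchy--Schwarz inequality gives \eqref{eq:riesz}.

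Now apply \eqref{eq:riesz} to $v_j=\hat u(\xi+j\gamma)$, $0\le j<P$. Integrate over $\xi\in\T^d$ and divide by $P$. By Parseval's identity,
\[
\|u\|^2\le B^2\sum_n|u(n)|^2\int_I\frac1P\Big|\sum_{j=0}^{P-1}e^{2\pi ij(t-n\cdot\gamma)}\Big|^2dt .
\]
The integrand is a Fej\'er kernel. Each integral is at most $1$, and it tends to $0$ as $P\to\infty$ unless $n\in\Omega(\gamma,I)$. Dominated convergence finishes the proof.
\end{proof}

\begin{theorem}\label{thm:golden}
Let $\gamma=(\sqrt5-1)/2$. The set $\Omega(\gamma,[0,1/m])$, of density $1/m$, stably identifies every class $\F_M$ in at most $CM^2m\log(Mm)$ steps.
\end{theorem}

\begin{proof}
Put $s=4M$, $L=7sm$ and $\delta=1/(3L)$. We have $\dist(j\gamma,\Z)\ge1/(3j)$ for $j\ge1$. So an arc of length at most $\delta$ contains at most one of the points $\xi+j\gamma$, $0\le j<L$. By Lemma \ref{lem:dual}, our set is a $(\delta,(CL)^{s+1})$-sampling set for every pair in $\F_M$. Apply Theorem \ref{thm:stable}.
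\end{proof}

\subsection{Higher dimensions}
Divide $\T^d$ into $n^d$ half-open grid cubes of side $1/n$. Let $\F_M^d$ be the class of admissible filters on $\Z^d$ such that, for every open disc $D$ and every $n$, the boundary of $\hat a^{-1}(D)$ meets at most $Mn^{d-1}$ of these cubes.

\begin{example}
Let $|\hat a|\le1$. Suppose that $\hat a$ is real and that, in each variable, it is even and strictly decreasing on $[0,\frac12]$. The boundary above lies in two level sets. Within each of the $2^d$ boxes on which $\hat a$ is monotone, a level set meets at most one cube on each grid diagonal in the direction of decrease. So $a\in\F^d_M$ with $M=2^{d+1}d$.

Suppose instead that $a$ is supported in $[-r,r]^d$ and $\hat a$ is not constant. Embed $\T^d$ in $\R^{2d}$. The boundary then lies in a bounded real algebraic set of dimension at most $d-1$ and bounded degree. Such a set is covered by $O_{d,r}(n^{d-1})$ balls of radius $1/n$ \cite[Chapter 5]{YC}. So $a\in\F_M^d$ with $M=M(d,r)$.
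\end{example}

\begin{theorem}\label{thm:dim}
Let $1,\gamma_1,\dots,\gamma_d$ be rationally independent, and let $|I|>0$. For every $M$, the set $\Omega(\gamma,I)$ stably identifies $\F_M^d$ in finitely many steps.
\end{theorem}

\begin{proof}
Fix $n\ge70M/|I|$ and put $\delta=1/n$. Let $a,b\in\F_M^d$, and let $E=E(Z)$ have measure at most $\delta$. A cube that meets $E$ either lies in $E$ or meets the boundary of one of four preimages of discs. So $E$ meets at most $\delta n^d+4Mn^{d-1}\le5Mn^{d-1}$ cubes.

By Weyl's theorem, the points $\xi+j\gamma$ equidistribute uniformly in $\xi$. So there is $L\ge n$, depending only on $\gamma$ and $n$, such that each cube contains at most $2Ln^{-d}$ of the points with $0\le j<L$. Lemma \ref{lem:dual} applies with $s=\lfloor10ML/n\rfloor$. The resulting $\delta$ and $B$ do not depend on $a$ and $b$, and Theorem \ref{thm:stable} applies.
\end{proof}

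\section{Conclusion}

We have reduced the recovery of an unknown filter and state to a static sampling inequality on small spectra, with a number of snapshots that depends only on the constants in that inequality. On $\Z$ this determines exactly which sensor sets identify all the classes $\F_M$ in finite time. It also shows that the linear trade off between sensor spacing and time, found in \cite{T15} for a lattice, persists up to a logarithm for arbitrarily placed groups of sensors and for a quasicrystal, where it comes with stability.

The lattice $m\Z$ itself does not satisfy our hypotheses, so these results do not contain Tang's theorem. We do not know whether the logarithm can be removed, or whether bounded gaps alone suffice for uniqueness in finite time for low pass filters. Our stability constants grow at least exponentially with $N$, and we have not given an efficient reconstruction algorithm.

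\end{document}
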